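# SHARP SMOOTHNESS CONDITIONS FOR ESTIMATING THE ORIENTATION OF A SINGLE-INDEX CONDITIONAL DENSITY FROM DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional density of a scalar $Y$ given a vector $X$ can be approximated by that of $Y$ given $\theta^TX$, with $\theta$ chosen by a Kullback-Leibler criterion weighted on a compact set. We determine how accurately this orientation can be estimated when the approximation is not assumed exact. Suppose that the projected densities and moments have smoothness $r\ge1/4$ in the response and $s>1$ in the index, that the densities are bounded below on the weighted region, and that the criterion has a unique nondegenerate maximum. Over such a class, provided it contains a suitable smooth law in its interior, the minimax rate is
$$n^{-\min(1/2,\gamma)},\qquad \gamma=\frac{4-2/s}{4+1/r+1/s}.$$
A uniformly root-$n$ normal estimator exists if and only if $1/r+5/s<4$. For $r=s$ this means more than $3/2$ derivatives, where the earlier theorem for dependent data required six. Our estimator takes the constants of the class as known. It attains these bounds for stationary data with enough moments and strong mixing coefficients $O(j^{-\eta})$, $\eta>2$, with no condition on joint densities of different observations.

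## 1 Introduction

Forecast intervals, conditional quantiles and risk measures can all be read off a conditional density. When the predictor has many coordinates, for instance many lags of a time series, that density is hard to estimate without reducing the dimension. Fan, Peng, Yao and Zhang (2009) proposed replacing $f_{Y|X}$ by $f_{Y|\theta^TX}$ and choosing $\theta$ to minimise the Kullback-Leibler (K-L) discrepancy. The optimal orientation is meaningful whether or not $Y$ depends on $X$ through one index. We ask how much smoothness is needed to estimate it at the parametric rate, and what rate is possible otherwise.

The closest earlier result is Theorem 2 of Rosemarin (2012). For strong mixing data, it writes the error of a leave-one-out likelihood estimator as an asymptotically normal term of order $n^{-1/2}$ plus
$$O_p\{(n^{2-\delta}h_yh_x^3)^{-1/2}\}+O(h_y^p+h_x^p).\tag{1}$$
Here $h_y,h_x$ are bandwidths, $p\in\{2,4\}$ is the kernel order and $\delta>0$. That theorem assumes $p+2$ derivatives and bounded joint densities for distant pairs of observations. It gives root-$n$ normality only for $p=4$, hence with six derivatives, and its bandwidth conditions then force a mixing exponent above $13/3$.

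Yin and Cook (2005) used a K-L criterion for direction estimation. Efficiency theory for correctly specified index models is given by Delecroix, Härdle and Hristache (2003), Ma and Zhu (2013) and, for independent errors, Xu et al. (2026). Root-$n$ results under misspecification are known for other criteria. Hall and Yao (2005) treat conditional distribution functions with four derivatives and independent data, and Wang and Yang (2007) treat conditional means under geometric mixing. We know of no published minimax rate for the K-L orientation.

We go beyond this work in three respects.

First, we construct an estimator whose second-order remainder is $O_p(n^{-\gamma})$ for all $r\ge1/4$ and $s>1$. The loss $n^\delta$ in (1) disappears, and the bias becomes quadratic in the approximation error. Root-$n$ normality follows when $1/r+5/s<4$, a region that includes densities with no derivative in $y$.

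Second, we prove matching lower bounds, under a mild condition that the class be nondegenerate. On the boundary $1/r+5/s=4$ the rate is $n^{-1/2}$, but a uniform centred normal limit is impossible.

Third, we lower the mixing exponent to any $\eta>2$, given enough moments, and remove the assumption on joint densities.

Several tools are borrowed. Second-order corrections and lower bounds by random signs come from Bickel and Ritov (1988) and Birgé and Massart (1995). Ingster and Stepanova (2011) study anisotropic testing, Robins et al. (2008) treat implicitly defined parameters, and Newey and Robins (2018) use separate subsamples for the factors of a product. We also use twicing kernels (Newey, Hsieh and Robins 2004), medians of means (Nemirovsky and Yudin 1983) and discretised Newton steps (Le Cam 1960). Integrated variance bounds without joint densities appear in Viennet (1997) and Rio (2017, Chapter 1), and our Lemma 7 is a Hilbert-Schmidt counterpart of these.

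Section 2 defines the target and the estimator. Section 3 states the results, and Section 4 discusses examples and limitations. Appendix A proves the theorems from the lemmas of Appendix B.

## 2 Model and Estimation

Let $Z_i=(Y_i,X_i)$ be a strictly stationary sequence distributed as $Z=(Y,X)$, with $X\in\mathbb R^d$ and $d\ge2$. We observe $Z_1,\dots,Z_n$. Write $X=(X^{(1)},V)$ and
$$T_\beta=X^{(1)}+\beta^TV,\qquad \theta(\beta)=(1,\beta^T)^T/\sqrt{1+|\beta|^2}.$$
As $\beta$ ranges over a closed ball $B\subset\mathbb R^{d-1}$ centred at zero, $\theta(\beta)$ ranges over a cap $\{|\theta|=1,\ \theta_1\ge c>0\}$. The map is smooth and bi-Lipschitz on $B$, so we work with $\beta$.

Let $0\le w\le1$ be a known weight with compact support $\mathbb S\subset I\times\mathbb R^d$, where $I$ is a compact interval. The target $\beta_0$ maximises over $B$ the criterion
$$L(\beta)=E\{w(Z)\log f_{Y|T_\beta}(Y|T_\beta)\}.\tag{2}$$
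The choice $w=1_{\mathbb S}$ gives the target of Rosemarin (2012), who then supposes that all observations lie in $\mathbb S$. We do not suppose this. If $Y\in I$ and $w=1_I(y)w_0(x)$, then $\beta_0$ minimises the $w_0$-weighted average K-L discrepancy.

Choose a smooth function $\chi(t)$ equal to one at every $T_\beta(z)$ with $z\in\mathbb S$, $\beta\in B$, and supported in the interior of a compact interval $J$. Most objects below have two versions:

* the bivariate version uses $U_\beta=(Y,T_\beta)$, $u=(y,t)$ and $\mathcal U=I\times J$;
* the univariate version deletes the $y$ coordinate.

We write $Q|^2_1$ for the bivariate value of $Q$ minus its univariate value, and $\mathcal U_0$ for the part of $\mathcal U$ where $t\in\operatorname{supp}\chi$.

For a function $a(Z)$, let $g_\beta[a]$ be the density on $\mathcal U$ of the signed measure $A\mapsto E\{a(Z)1(U_\beta\in A)\}$. Put
$$\omega=(w,1)^T,\quad G_\beta[a]=(g_\beta[wa],g_\beta[a])^T,\quad G_\beta=G_\beta[1],\quad \dot G_k=-\partial_tG_\beta[V^{(k)}].$$
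We often omit $\beta$. We write $\partial_k$ and $\nabla$ for derivatives in $\beta$, and $D$ for derivatives of $\Phi$ and $\Gamma$ below.

The procedure uses the constants $r,s,M$ of Section 3. Let $\log_*$ be a smooth function on $\mathbb R$, with bounded derivatives of every positive order, that equals $\log$ on $[1/(2M),\infty)$. For $g,\dot g\in\mathbb R^2$ set
$$\Phi(g)=g_1\log_*g_2,\qquad \Gamma(g,\dot g)=D\Phi(g)^T\dot g.$$
For a fixed coordinate $k$ let $\mathbf G=(G,\dot G_k)$. Lemma 6 shows that
$$L(\beta)=\int\chi\,\Phi(G)\,\Big|^2_1,\qquad \partial_kL(\beta)=\int\chi\,\Gamma(\mathbf G)\,\Big|^2_1.\tag{3}$$

Define
$$\kappa=\frac1r+\frac1s,\qquad b=1-\frac1s,\qquad \gamma=\frac{2(1+b)}{4+\kappa},\qquad \rho=n^{-\min(1/2,\gamma)}.$$
A *level* $\epsilon\in(0,1)$ determines the bandwidths $h_y=\epsilon^{1/r}$ and $h_x=\epsilon^{1/s}$. Their product is $h=\epsilon^\kappa$.

Divide $I$ into $\lceil1/h_y\rceil$ equal cells. Let $\Pi(y,y')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $r$, set to zero for $y'\notin I$. Let $\bar K$ be a smooth, symmetric, compactly supported kernel of order greater than $s$, and put $K=2\bar K-\bar K*\bar K$. Define
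$$K_\epsilon(u,u')=\Pi(y,y')\,h_x^{-1}K\{(t-t')/h_x\},$$
omitting $\Pi$ in the univariate version. The same symbol denotes the integral operator. The estimates at level $\epsilon$ from a block $\mathcal I$ of observations are
$$\widehat G_\beta(u)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\omega(Z_i)K_\epsilon(u,U_\beta(Z_i)),\qquad \widehat{\mathbf G}=(\widehat G_\beta,\partial_k\widehat G_\beta).$$

**Step 1 (starting value).** Compute $\widehat G_\beta$ from all observations at level $\lambda=1/\log n$. Let $\beta^\circ$ maximise $L^\circ(\beta)=\int\chi\Phi(\widehat G_\beta)|^2_1$ over $B$, and put $\widehat\Omega=-\nabla^2L^\circ(\beta^\circ)$.

**Step 2 (gradient).** Let $m=\lfloor n/\log n\rfloor$. Form seven successive blocks separated by gaps of length $m$. The first five have length $m$, and the last two have length $\lfloor(n-11m)/2\rfloor$.

On each of the first five blocks compute $\widehat{\mathbf G}$ at level $\epsilon_0=m^{-1/(2+\kappa)}$. Let $\widetilde{\mathbf G}(u)$ be the coordinatewise median of these estimates, clipped to $[-M,M]$. On the last two blocks compute $\widehat{\mathbf G}_1,\widehat{\mathbf G}_2$ at level $\epsilon_n=n^{-2/(4+\kappa)}$. With $\mathbf d_j=\widehat{\mathbf G}_j-\widetilde{\mathbf G}$, estimate $\partial_kL(\beta)$ by
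$$\widehat\Psi_k(\beta)=\int\chi\Big\{\Gamma(\widetilde{\mathbf G})+\tfrac12D\Gamma(\widetilde{\mathbf G})^T(\mathbf d_1+\mathbf d_2)+\tfrac12\mathbf d_1^TD^2\Gamma(\widetilde{\mathbf G})\mathbf d_2\Big\}\,\Big|^2_1.\tag{4}$$

**Step 3 (Newton steps).** Put $\mathcal N(\beta)=\beta+\widehat\Omega^{-1}\widehat\Psi(\beta)$, using a generalised inverse if necessary. Let $\delta_\tau=2^{-\tau}\lambda^{1/3}$, and let $\bar\tau$ be the last integer with $\delta_{\bar\tau}\ge\rho$. Write $[x]_\tau$ for a point of $B\cap\delta_\tau\mathbb Z^{d-1}$ nearest to $x$. Set
$$\beta^{(0)}=[\beta^\circ]_0,\qquad \beta^{(\tau+1)}=[\mathcal N(\beta^{(\tau)})]_{\tau+1},\qquad \bar\beta=\beta^{(\bar\tau)},\qquad \widehat\beta=\mathcal N(\bar\beta).$$

## 3 Asymptotic Results

The Hölder-Zygmund norm of order $a>0$ of a continuous function on an interval is its supremum norm plus the least $C$ such that its differences of order $\lfloor a\rfloor+1$ and step $\delta$ are bounded by $C\delta^a$. For noninteger $a$ it is equivalent to the usual Hölder norm. Let $\|F\|_{r,s}$ be the supremum over $t$ of the order-$r$ norm in $y$, plus the supremum over $y$ of the order-$s$ norm in $t$.

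Fix $r>0$, $s>1$, $M>1$, $q>4$ and $\eta$ with $\eta(1-4/q)>2$. Conditions (A2) and (A3) apply to both versions and to every $\beta\in B$.

**(A1)** The strong mixing coefficients satisfy $\alpha_j\le Mj^{-\eta}$, and $E|V|^q\le M$.

**(A2)** For every monomial $a$ in $V$ of degree at most two, both coordinates $F$ of $G_\beta[a]$ exist and satisfy $\|F\|_{r,s}+\sup|\partial_tF|\le M$ on $\mathcal U$.

**(A3)** $g_\beta[1]\ge1/M$ on $U_\beta(\mathbb S)$.

**(A4)** The point $\beta_0$ lies at distance at least $1/M$ from the boundary of $B$, and $L(\beta_0)-L(\beta)\ge|\beta-\beta_0|^2/M$ on $B$.

Let $\mathcal P=\mathcal P(M)$ be the class of stationary laws satisfying (A1)-(A4). All stochastic orders below are uniform over $\mathcal P$. The lower bounds require that the class be nondegenerate:

**(A5)** For some $M_0<M$, $\mathcal P(M_0)$ contains an i.i.d. law $P_0$ whose functions in (A2) are infinitely differentiable, and whose density $f_0$ is bounded away from zero on a nonempty open set where $w=1$.

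If $V$ has all moments, (A1) allows any $\eta>2$. Condition (A2) concerns the projected density and its products with the first two conditional moments, as in Rosemarin (2012). It also covers their weighted versions, because observations may fall outside $\mathbb S$. For a fixed law, (A4) holds with some constant exactly when the maximum is unique, interior and nondegenerate.

Define $\Omega=-\nabla^2L(\beta_0)$. With $t=T_\beta(z)$, let
$$\ell_\beta(z)=w(z)\log f_{Y|T_\beta}(y|t)+E(w\mid Y=y,T_\beta=t)-E(w\mid T_\beta=t).$$
Each conditional expectation is $g_\beta[w]/g_\beta[1]$, taken as zero off $U_\beta(\mathbb S)$. Put
$$\psi=\nabla\ell_{\beta_0}-E\nabla\ell_{\beta_0}(Z),\qquad \Xi=\Omega^{-1}\sum_{j\in\mathbb Z}E\{\psi(Z_0)\psi(Z_j)^T\}\,\Omega^{-1}.$$
By Lemma 6 and inequality (13) below, these quantities exist and $\Xi$ is bounded over $\mathcal P$.

The first result concerns the starting value.

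**Theorem 1** *Under (A1)-(A4), $\beta^\circ-\beta_0=O_p(\lambda^{1/2})$ and $\widehat\Omega-\Omega=o_p(1)$.*

The main result is the following representation.

**Theorem 2** *Let (A1)-(A4) hold with $r\ge1/4$ and $s>1$. Then*
$$\widehat\beta-\beta_0=\Omega^{-1}\frac1n\sum_{i=1}^n\psi(Z_i)+O_p(n^{-\gamma})+o_p(n^{-1/2}).\tag{5}$$
*In particular, $\widehat\beta-\beta_0=O_p(\rho)$. If $1/r+5/s<4$, then for every bounded Lipschitz function $F$,*
$$\sup_{P\in\mathcal P}\Big|E_PF\{\sqrt n(\widehat\beta-\beta_0)\}-\int F\,dN(0,\Xi)\Big|\to0.\tag{6}$$

The inequality $1/r+5/s<4$ is equivalent to $\gamma>1/2$. At level $\epsilon_n$,
$$n^{-\gamma}=(n^2h_yh_x^3)^{-1/2}\asymp(h_y^r+h_x^s)^2/h_x,$$
which may be compared with the two terms of (1).

The covariance in Rosemarin (2012) uses only the log-likelihood part of $\ell_\beta$, and only lag zero. The other parts of $\ell_\beta$ account for the weight. The other lags enter because the scores of a misspecified model may be correlated.

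Neither the rate nor the condition for normality can be improved.

**Theorem 3** *Let $r>0$, $s>1$, and assume (A5).*

*(i) There is $c>0$ such that, with the infimum over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P}P(|\check\beta-\beta_0|\ge c\rho)\ge1/4.$$

*(ii) If $1/r+5/s\ge4$, no estimator satisfies (6), even when $\Xi$ is replaced by any uniformly bounded family of covariance matrices.*

*Both statements remain true when $\mathcal P$ is restricted to i.i.d. laws.*

For $r=s$, the minimax rate is therefore $n^{-(2s-1)/(2s+1)}$ when $1<s\le3/2$, and $n^{-1/2}$ when $s\ge3/2$.

Finally, estimating the orientation has no first-order effect on the density estimate, even when root-$n$ estimation is impossible. Compute both versions of the estimate of $g_\beta[1]$ from all observations at level $\epsilon_*=n^{-1/(2+\kappa)}$, and clip them to $[1/M,M]$. Let $\widetilde f_\beta(y|t)$ be their ratio.

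**Theorem 4** *Let (A1)-(A4) hold with $r\ge1/4$ and $s>1$. In the $L^2$ norm over $(y,t)\in U_{\beta_0}(\mathbb S)$,*
$$\widetilde f_{\beta_0}-f_{Y|T_{\beta_0}}=O_p(\epsilon_*),\qquad \widetilde f_{\bar\beta}-\widetilde f_{\beta_0}=O_p(\rho)=o_p(\epsilon_*).$$

## 4 Implementation and Examples

If $Z$ has density $f$, the bivariate version satisfies
$$g_\beta[a](y,t)=\int(af)(y,t-\beta^Tv,v)\,dv.\tag{7}$$
Hence (A2) holds for some $M$ if $w$ is smooth on $I\times\mathbb R^d$, the norm $\|f(\cdot,\cdot,v)\|_{r,s}$ over $I\times\mathbb R$ is integrable against $1+|v|^2$, and the density of $X$ satisfies the corresponding condition. For an indicator weight, (A2) also restricts the shape of $\mathbb S$.

**Example 1.** Let $Y$ be a future value and $X$ a vector of lags of a stationary Gaussian autoregression. With a smooth weight, (A1)-(A3) hold for every $r,s$ and sufficiently large $M$.

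**Example 2.** Let $I=[0,1]$ and $w=1_I(y)w_0(x)$, where $w_0$ is smooth and equals one on a ball. Take independent observations with $X$ standard normal and
$$f(y|x)=1+\tfrac12\cos(\pi y)\sin x^{(1)},\qquad y\in I.$$
By Pinsker's inequality, $L(0)-L(\beta)$ is at least a positive multiple of
$$E\big[w_0(X)\{\sin X^{(1)}-E(\sin X^{(1)}\mid T_\beta)\}^2\big].$$
This expression is continuous and is positive for $\beta\ne0$. Near zero it equals $E\{w_0(X)\cos^2(X^{(1)})(\beta^TV)^2\}+O(|\beta|^3)$. Thus (A5) holds for large $M$. When $\gamma\le1/2$, the laws used to prove Theorem 3 have densities converging uniformly to this one, so arbitrarily slight misspecification produces the lower bound.

The procedure needs one preliminary maximisation and $O(\log n)$ gradient evaluations. It is designed for the asymptotic question, and we report no simulations. We make no claim about adaptation to unknown $r,s$, or about the leave-one-out estimator itself. The exact rate is not determined here for $r<1/4$, $s\le1$ or $\eta\le2$.

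## 5 Appendix A - Proofs of the Theorems

Constants $C$ may change between occurrences but do not depend on $n$, $\beta$, the level or $P\in\mathcal P$. We take $n$ large and levels small. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal U_0)$, and $\|\cdot\|_p$ refers to $L^p(P)$. From now on $p$ is defined by $1/p=1/4+1/q$, so that $2p\le q$.

**Proof of Theorem 1.** For $j\le3$, the $j$th derivatives in $\beta$ of $\omega K_\lambda(u,U_\beta)$ are bounded by $C\lambda^{-C}(1+|V|)^j$. By (14), at a fixed $\beta$, each derivative of order at most two of $\widehat G_\beta-E\widehat G_\beta$ has expected $L^2$ norm at most $C\lambda^{-C}n^{-1/2}$.

Sum this bound over a net of $B$ with mesh $n^{-1/(2d)}$, which has $O(n^{1/2-1/(2d)})$ points. Between net points use the bound on the next derivative. The norms are then $O_p(\lambda^{-C}n^{-1/(2d)})$ uniformly in $\beta$.

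All the functions involved are $O_p(\lambda^{-C})$ in supremum norm. The chain rule therefore gives the same order, with a larger $C$, for the $C^2(B)$ distance between $L^\circ$ and the function $L_\lambda$ of Lemma 6. That lemma yields
$$\sup_B|L^\circ-L|=O_p(\lambda),\qquad \sup_B|\nabla^2L^\circ-\nabla^2L|=o_p(1).$$
By (A4), $|\beta^\circ-\beta_0|^2\le2M\sup_B|L^\circ-L|$. Equicontinuity of $\nabla^2L$ completes the proof. ■

**Proof of Theorem 2.** Put $\zeta=\widehat\Psi-\nabla L$. Lemma 9, Lemma 6(ii) and (14) give, for each nonrandom $\beta$ and $x>0$,
$$P(|\zeta(\beta)|>x\rho)\le C/x+C\epsilon_n^2.\tag{8}$$
Let $\bar\Omega(\beta)$ be the average of $-\nabla^2L$ on the segment from $\beta_0$ to $\beta$. Since $\nabla L(\beta_0)=0$,
$$\mathcal N(\beta)-\beta_0=\{\mathrm{Id}-\widehat\Omega^{-1}\bar\Omega(\beta)\}(\beta-\beta_0)+\widehat\Omega^{-1}\zeta(\beta).\tag{9}$$

*The rate of $\bar\beta$.* By (A4), the eigenvalues of $\Omega$ are at least $2/M$. By Theorem 1 and equicontinuity, the following hold with probability tending to one:

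* $\widehat\Omega^{-1}$ has norm at most $M$;
* the matrix in braces in (9) has norm at most $1/8$ on a ball of fixed radius about $\beta_0$;
* $|\beta^{(0)}-\beta_0|\le4\sqrt d\,\delta_0$.

Comparison with the lattice point nearest to $\beta_0$ gives $|[x]_\tau-\beta_0|\le2|x-\beta_0|+\sqrt d\,\delta_\tau$. While the iterate lies in the fixed ball, therefore,
$$|\beta^{(\tau+1)}-\beta_0|\le\tfrac14|\beta^{(\tau)}-\beta_0|+2M|\zeta(\beta^{(\tau)})|+\sqrt d\,\delta_{\tau+1}.\tag{10}$$
The inequality $|\beta^{(\tau)}-\beta_0|\le4\sqrt d\,\delta_\tau$ thus passes from $\tau$ to $\tau+1$ provided $|\zeta|\le\sqrt d\,\delta_\tau/(4M)$ at every point of the $\tau$th grid within $4\sqrt d\,\delta_\tau$ of $\beta_0$. These points are nonrandom and bounded in number. By (8), the proviso fails with probability at most $C\rho/\delta_\tau+C\epsilon_n^2$.

Fix an integer $j$ and sum over $\tau<\bar\tau-j$. Since $\bar\tau=O(\log n)$, we obtain $|\beta^{(\bar\tau-j)}-\beta_0|\le C2^j\rho$ with probability at least $1-C2^{-j}-o(1)$.

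Each remaining grid has mesh at least $\rho$. For fixed $A$ it has boundedly many points within $A\rho$ of $\beta_0$, and the maximum of $|\zeta|$ over them is $O_p(\rho)$. By (10), each of the last $j$ steps preserves a bound of constant times $\rho$, outside an event whose probability can be made arbitrarily small by enlarging the constant. As $j$ is arbitrary, $\bar\beta-\beta_0=O_p(\rho)$.

*The representation.* With probability arbitrarily close to one, $\bar\beta$ belongs to a nonrandom set of boundedly many points within $O(\rho)$ of $\beta_0$. At each such point, Lemma 9, Lemma 6(ii) and (14) give
$$\zeta(\beta)=\mathbb P_*\psi+O_p(n^{-\gamma})+o_p(n^{-1/2}),$$
where $\mathbb P_*$ averages over the last two blocks. These blocks omit $o(n)$ observations, so by (14) we may replace $\mathbb P_*\psi$ by the full average. The first term of (9) at $\bar\beta$ is $o_p(\rho)$, and (5) follows.

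*Normality.* It suffices to prove the central limit theorem for a fixed linear combination of $\Omega^{-1}\psi$, along any sequence of laws for which $\Xi$ converges. The summands have uniformly bounded $q$th moments. Use Bernstein blocks of length $\lfloor n^{1/3}\rfloor$, separated by gaps of length $\lfloor n^{1/3}/\log n\rfloor$.

By (14), the gaps and the incomplete final block are negligible. By (13), treating the blocks as independent changes the characteristic function by at most $Cn^{2/3}(n^{1/3}/\log n)^{-\eta}\to0$. The covariances are dominated by one summable sequence, so the variance of a block divided by its length converges to the limiting long-run variance. By Minkowski's inequality, the Lyapunov sum is at most $Cn^{2/3+q/3-q/2}$, which tends to zero because $q>4$. Together with (5) and $\gamma>1/2$, this proves (6). ■

**Proof of Theorem 3.** In this proof $\beta_0$, $L$, $G$ and $\Omega$ refer to $P_0$. Use the coordinates $(y,t,v)$ with $t=T_{\beta_0}(z)$. By (A5), there is a closed box $R\times\mathcal V$ with nonempty interior on which $w=1$ and $f_0$ is bounded below.

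*The alternatives.* Choose nonzero $\varphi,\vartheta\in C_c^\infty(0,1)$, with $\varphi$ orthogonal to polynomials of degree at most $r$. Choose $a_0,a_1$ smooth and supported in $\mathcal V$, with
$$\int a_0=1,\qquad \int a_1=0,\qquad \mathbf v_1:=\int va_1(v)\,dv\ne0,$$
and put $\mathbf v_0=\int va_0(v)\,dv$. At level $\epsilon$, pack $R$ with disjoint $h_y\times h_x$ rectangles with lower corners $(y_j,t_j)$, leaving uncovered area $o(1)$. Let $\varphi_j$ denote $\varphi$ evaluated at $(y-y_j)/h_y$, and let $\vartheta_j,\vartheta_j'$ denote $\vartheta,\vartheta'$ evaluated at $(t-t_j)/h_x$. For signs $\sigma_j=\pm1$ define
$$f_\sigma=f_0+c_0\epsilon\sum_j\sigma_jk_j,\qquad k_j=\varphi_j\{\vartheta_ja_0(v)+\vartheta_j'a_1(v)\}.$$
For small $\epsilon$ this is a density. Since $\int\varphi=0$ and $w=1$ on the box, the law of $X$ and all univariate functions are unchanged.

By (7), uniformly in $\beta$ and $\sigma$, each bivariate function in (A2) changes by at most $Cc_0$ in $\|\cdot\|_{r,s}$ and by $O(\epsilon)$ in supremum norm. Its $t$-derivative changes by $O(\epsilon^b)$. Fix $c_0$ small. Then (A1)-(A3) hold with constant $M$ for small $\epsilon$. By (3) and (12), the new criterion $L_\sigma$ tends to $L$ in $C^2(B)$, uniformly in $\sigma$.

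Its maximiser $\beta_\sigma$ therefore tends to $\beta_0$. On a fixed small ball about $\beta_0$, the eigenvalues of $-\nabla^2L_\sigma$ are eventually at least $2/M$, because those of $\Omega$ are at least $2/M_0$. This gives the inequality in (A4) on that ball. Outside the ball it follows from uniform convergence and $M_0<M$. Hence the i.i.d. law with density $f_\sigma$ belongs to $\mathcal P$. The same argument covers every density on the segment from $f_0$ to $f_\sigma$.

*The displacement of the maximiser.* Write $\mathbf 1=(1,1)^T$. At $\beta_0$, $G$ changes by $\pi_0\mathbf 1$ and $G[V^{(k)}]$ changes by $\pi_1^{(k)}\mathbf 1$, where
$$\pi_0=c_0\epsilon\sum_j\sigma_j\varphi_j\vartheta_j,\qquad \pi_1=c_0\epsilon\sum_j\sigma_j\varphi_j(\mathbf v_0\vartheta_j+\mathbf v_1\vartheta_j').$$
Expand (3), use $\nabla L(\beta_0)=0$, and integrate once by parts. This gives
$$\partial_kL_\sigma(\beta_0)=\int_R\pi_0\mathbf 1^TD^2\Phi(G)\dot G_k+\int_R\pi_1^{(k)}\partial_t\{\mathbf 1^TD\Phi(G)\}-\int_RA\,\pi_0\,\partial_t\pi_1^{(k)}+O(\epsilon^2),$$
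where
$$A=\mathbf 1^TD^2\Phi(G)\mathbf 1=\frac{2g[1]-g[w]}{g[1]^2}\ge\frac1M.$$
The first two integrals are $O(\epsilon h_y^r)=O(\epsilon^2)$, by the vanishing moments of $\varphi$ and the smoothness of $P_0$. In the third, the signs appear only through $\sigma_j^2=1$. Since $\int\vartheta\vartheta'=0$ and $\int\vartheta\vartheta''=-\int\vartheta'^2$, a Riemann sum gives
$$\nabla L_\sigma(\beta_0)=\epsilon^{1+b}\Big\{c_0^2\mathbf v_1\int\varphi^2\int\vartheta'^2\int_RA+o(1)\Big\}.$$
Now use $\nabla L_\sigma(\beta_\sigma)=0$ and the $C^2$ convergence. For a fixed vector $\mu\ne0$,
$$\beta_\sigma-\beta_0=\epsilon^{1+b}\{\mu+o(1)\}\quad\text{uniformly in }\sigma.\tag{11}$$

*The testing bound.* Let $\bar P_n$ be the average over $\sigma$ of the laws of $n$ observations. There are $O(1/h)$ functions $k_j$. Their supports are disjoint, $\int k_j=0$, and $\int k_j^2/f_0\le Ch$. For independent uniform sign vectors $\sigma,\sigma'$,
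$$\int\Big(\frac{d\bar P_n}{dP_0^n}\Big)^2dP_0^n=E\Big(1+c_0^2\epsilon^2\sum_j\sigma_j\sigma_j'\int\frac{k_j^2}{f_0}\Big)^n\le\exp(Cn^2\epsilon^4h),$$
using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$. Take $\epsilon=\tau\epsilon_n$ with $0<\tau\le1$ fixed. The total variation distance between $\bar P_n$ and $P_0^n$ is then at most $C\tau^{2+\kappa/2}$.

Choose $\tau$ so that this distance is at most $1/2$. Consider the test that rejects $P_0$ when $|\check\beta-\beta_0|\ge|\mu|\epsilon^{1+b}/3$. Its two error probabilities sum to at least $1/2$. By (11), assertion (i) follows with $n^{-\gamma}$ in place of $\rho$.

To obtain $n^{-1/2}$, fix one small $\epsilon$ and one $\sigma$, so that $\beta_\sigma\ne\beta_0$. Divide the segment from $f_0$ to $f_\sigma$ into $\lceil A_0\sqrt n\rceil$ equal parts. By the triangle inequality, two neighbouring densities have maximisers at least $|\beta_\sigma-\beta_0|/\lceil A_0\sqrt n\rceil$ apart. Their chi-squared divergence is at most $C/(A_0^2n)$. For large $A_0$, their $n$-fold products have total variation distance at most $1/2$. The same testing argument completes (i).

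If $\gamma<1/2$, assertion (ii) follows from (i). Let $\gamma=1/2$ and suppose that $\check\beta$ satisfies (6). Take $\epsilon=\tau\epsilon_n$ and put $S=\sin\{\sqrt n\,\mu^T(\check\beta-\beta_0)\}$. Under $P_0$, $ES\to0$. Under $f_\sigma$, with limiting covariance $\Xi_\sigma$, (11) gives
$$ES=\sin(\tau^{1+b}|\mu|^2)\exp(-\mu^T\Xi_\sigma\mu/2)+o(1)$$
uniformly in $\sigma$. The $\Xi_\sigma$ are bounded, so averaging over $\sigma$ yields $\tau^{1+b}\le C\tau^{2+\kappa/2}$ for all small $\tau$. This is impossible because $b<1$. ■

**Proof of Theorem 4.** At level $\epsilon_*$ we have $1/(nh)=\epsilon_*^2$. Lemmas 5 and 7 give
$$E\|\widehat G_\beta-G_\beta\|^2\le C\epsilon_*^2,\qquad E\|\partial_k\widehat G_\beta\|^2\le C(1+\epsilon_*^{2b}).$$
Integration along a segment gives $E\|\widehat G_\beta-\widehat G_{\beta_0}\|\le C|\beta-\beta_0|$. Apply this to the boundedly many grid points that contain $\bar\beta$ with high probability. The ratio of clipped values is a Lipschitz function of its arguments, and both true densities lie in $[1/M,M]$ on the stated set. Finally, $\min(1/2,\gamma)>1/(2+\kappa)$. ■

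## 6 Appendix B - Technical Lemmas

Conditions (A1)-(A4) are in force. For $0<a\le1$, let $\mathcal C_a$ be the space with norm $\|\cdot\|_{ar,as}$. We use the following standard facts about Hölder-Zygmund spaces on a compact interval (DeVore and Lorentz 1993; Runst and Sickel 1996).

* Any order of differences exceeding the smoothness gives an equivalent norm.
* Products, and compositions with smooth functions, preserve bounded sets.
* On an interval of length $\delta$, a function of smoothness $a$ is within $C\delta^a$ times its norm of a polynomial of degree at most $a$.
* If $F$ has order-$s$ norm at most $A$, with $s>1$, then $F'$ has order-$(s-1)$ norm at most $CA$, and $\sup|F'|\le CA^{1/s}(\sup|F|)^{1-1/s}$.

**Lemma 5** *The operator $\partial_t$ maps $\mathcal C_1$ boundedly into $\mathcal C_b$. Let $F$ and $A$ lie in the unit balls of $\mathcal C_a$ and $\mathcal C_{a'}$, with $A=0$ off $\mathcal U_0$. Then*
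$$\sup_{\mathcal U_0}|K_\epsilon F-F|\le C\epsilon^a,\qquad \sup|K_\epsilon A-A|\le C\epsilon^{a'},\qquad |\langle A,K_\epsilon F-F\rangle|\le C\epsilon^{a+a'}.$$

**Proof.** For $F$ in the unit ball of $\mathcal C_1$, a difference in $y$ of order $\lfloor r\rfloor+1$ and step $\delta$ is $O(\delta^r)$ and has bounded order-$s$ norm in $t$. Its $t$-derivative is therefore $O(\delta^{br})$. Also $s-1=bs$. This proves the first assertion.

Define $\bar K_\epsilon$ like $K_\epsilon$, with $\bar K$ in place of $K$. Each of its two factors is local, is bounded in supremum norm, and reproduces polynomials of the required degree. Treating one variable at a time gives $|\bar K_\epsilon F-F|\le C(h_y^{ar}+h_x^{as})\le C\epsilon^a$ on a fixed neighbourhood of $\mathcal U_0$ in $\mathcal U$. The analogous bound for $A$ holds everywhere.

Since $\Pi^2=\Pi$, we have $\mathrm{Id}-K_\epsilon=(\mathrm{Id}-\bar K_\epsilon)^2$, which gives the supremum bounds. By symmetry,
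$$\langle A,F-K_\epsilon F\rangle=\int(A-\bar K_\epsilon A)(F-\bar K_\epsilon F),$$
which gives the last bound. ■

The next lemma compares $L$ and $\ell_\beta$ with their smoothed versions
$$L_\epsilon(\beta)=\int\chi\,\Phi(K_\epsilon G_\beta)\Big|^2_1,\qquad \ell_{\epsilon,\beta}(z)=\int\chi\,D\Phi(K_\epsilon G_\beta)^T\omega(z)K_\epsilon(\cdot,U_\beta(z))\Big|^2_1.$$

**Lemma 6** *The following hold uniformly over $\mathcal P$ and $B$.*

*(i) The function $L$ satisfies (3) and has an equicontinuous Hessian*
$$\partial_k\partial_lL=\int\Big[\chi\,\dot G_k^TD^2\Phi(G)\dot G_l-\partial_t\{\chi D\Phi(G)\}^T\partial_tG[V^{(k)}V^{(l)}]\Big]\,\Big|^2_1.\tag{12}$$
*Moreover,*
$$|L_\epsilon-L|\le C\epsilon,\qquad |\nabla L_\epsilon-\nabla L|\le C\epsilon^{1+b},\qquad |\nabla^2L_\epsilon-\nabla^2L|\le C\epsilon^b.$$

*(ii) The gradients $\nabla\ell_\beta(Z)$ and $\nabla\ell_{\epsilon,\beta}(Z)$ exist and are bounded by $C(1+|V|)$. As $\epsilon\to0$ and $|\beta-\beta_0|\to0$, we have $\|\nabla\ell_{\epsilon,\beta}(Z)-\nabla\ell_{\beta_0}(Z)\|_p\to0$.*

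**Proof.** The function $g_\beta[w]$ vanishes off $U_\beta(\mathbb S)$. On that set $\chi=1$ and $\log_*g_\beta[1]=\log g_\beta[1]$. This gives the first formula in (3), and also $\ell_\beta=\omega^T\{\chi D\Phi(G_\beta)\}(U_\beta)|^2_1$, with the function in braces extended by zero outside $\mathcal U$.

Put $H=K_\epsilon G_\beta=E\{\omega K_\epsilon(\cdot,U_\beta)\}$. Differentiation under the expectation gives
$$\partial_kH=K_\epsilon\dot G_k,\qquad \partial_k\partial_lH=\partial_tK_\epsilon\partial_tG[V^{(k)}V^{(l)}].$$
After an integration by parts, the first two derivatives of $L_\epsilon$ are the expressions in (3) and (12), with each $G[a]$ replaced by $K_\epsilon G[a]$. The operator $K_\epsilon$ commutes with $\partial_t$. By Lemma 5, these derivatives converge uniformly at rate $\epsilon^b$, while $L_\epsilon$ converges at rate $\epsilon$. This proves (3) and (12). For fixed $\epsilon$, the third derivatives of $L_\epsilon$ are uniformly bounded because $E|V|^3\le C$. Hence $\nabla^2L$ is equicontinuous.

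For the sharper gradient bound, expand $\Gamma(K_\epsilon\mathbf G)$ about $\mathbf G$. Since $\Gamma$ is linear in its last two coordinates, the quadratic remainder is $O(\epsilon^{1+b})$. The linear part is
$$\langle\chi D^2\Phi(G)\dot G_k,\,K_\epsilon G-G\rangle+\langle\chi D\Phi(G),\,K_\epsilon\dot G_k-\dot G_k\rangle.$$
Each term pairs a function in $\mathcal C_b$ with one in $\mathcal C_1$, so it is $O(\epsilon^{1+b})$ by Lemma 5.

For (ii), symmetry of $K_\epsilon$ gives
$$\partial_k\ell_{\epsilon,\beta}=\omega^T\Big[V^{(k)}K_\epsilon\partial_t\{\chi D\Phi(H)\}+K_\epsilon\{\chi D^2\Phi(H)K_\epsilon\dot G_k\}\Big](U_\beta)\,\Big|^2_1.$$
By Lemma 5, this is within $C\epsilon^b(1+|V|)$ of the same expression without smoothing, which is bounded by $C(1+|V|)$. Also $\ell_{\epsilon,\beta}\to\ell_\beta$ uniformly, so the unsmoothed expression is $\partial_k\ell_\beta$.

For each fixed level $\epsilon'$, $\nabla\ell_{\epsilon',\beta}$ is Lipschitz in $\beta$ with constant $C_{\epsilon'}(1+|V|^2)$. The norm in (ii) is therefore at most $C\epsilon^b+C\epsilon'^{\,b}+C_{\epsilon'}|\beta-\beta_0|$, and the claim follows. ■

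We now turn to dependence. We use the following covariance inequality of Dehling and Philipp (1982). Let $\xi,\xi'$ take values in a separable Hilbert space and be measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$. If $p_1,p_2\in(1,\infty]$ and $1/p_1+1/p_2<1$, then
$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C\alpha^{1-1/p_1-1/p_2}\|\xi\|_{p_1}\|\xi'\|_{p_2},\tag{13}$$
with an absolute constant. Since $\eta(1-2/p)>1$, it implies that for every finite index set $\mathcal I$ and real function $F$,
$$\operatorname{Var}\sum_{i\in\mathcal I}F(Z_i)\le C|\mathcal I|\,\|F(Z)\|_p^2.\tag{14}$$

A *kernel average* is a centred average
$$\Delta=\frac1N\sum_i(\xi_i-E\xi_i),\qquad \xi_i(u)=a(Z_i)\,h_x^\nu\partial_t^\nu K_\epsilon(u,U_\beta(Z_i)),$$
over $N$ consecutive observations, where $\nu\in\{0,1\}$ and $|a|\le1+|V|$. The first two coordinates of $\widehat{\mathbf G}-K_\epsilon\mathbf G$ are kernel averages. The last two are $h_x^{-1}$ times kernel averages.

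**Lemma 7** *Let $\Sigma(u,u')=E\Delta(u)\Delta(u')$ for a kernel average $\Delta$, and let $\|\Sigma\|_{HS}$ be its $L^2(\mathcal U_0^2)$ norm. Then*
$$E\|\Delta\|^2\le\frac C{Nh},\qquad \|\Sigma\|_{HS}^2\le\frac C{N^2h},\qquad \int_{\mathcal U_0}\Sigma(u,u)^2du\le\frac C{(Nh)^2},$$
*and $\langle F,\Sigma F\rangle\le CN^{-1}(\int F^4)^{1/2}$ for every $F\in L^4(\mathcal U_0)$.*

**Proof.** The kernel $h_x^\nu\partial_t^\nu K_\epsilon$ is bounded by $C/h$, and its absolute integral in either argument is at most $C$. It therefore defines uniformly bounded operators on $L^2$ and $L^4$. Since $g_\beta[1+|V|^2]\le C$,
$$\|\xi_i\|^2\le C(1+|V_i|)^2/h,\qquad E\xi_i(u)^2\le C/h,\qquad E\langle F,\xi_i\rangle^2\le C\|F\|^2.$$
Hölder's inequality also gives $\|\langle F,\xi_i\rangle\|_p\le C\|a\|_q(\int F^4)^{1/4}$. With (14), this proves the last assertion.

Put $\bar\xi_i=\xi_i-E\xi_i$ and $Q_j(u,u')=E\bar\xi_0(u)\bar\xi_j(u')$, so that
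$$\Sigma=N^{-1}\sum_{|j|<N}(1-|j|/N)Q_j.$$
By the Cauchy-Schwarz inequality, $\|Q_j\|_{op}\le C$ and $|Q_j(u,u)|\le C/h$. For any bounded operator $A$, (13) gives
$$|E\langle\bar\xi_0,A\bar\xi_j\rangle|\le C\|A\|_{op}\,c_j/h,\qquad c_j=(1+|j|)^{-\eta(1-2/q)},$$
and $\sum_j(1+|j|)c_j<\infty$.

Taking $A=\mathrm{Id}$ proves the first bound. For $|i|\le|j|$, taking $A=Q_i$ gives $|\iint Q_iQ_j|\le Cc_j/h$. Taking $A$ to be multiplication by $Q_i(u,u)$ gives $|\int Q_i(u,u)Q_j(u,u)\,du|\le Cc_j/h^2$. Summing over $i$ and $j$ proves the other two bounds. ■

**Lemma 8** *Let $\Delta_1,\Delta_2$ be kernel averages at level $\epsilon_n$ over the last two blocks. Let $W$ be a function on $\mathcal U_0$ determined by the first five blocks, with $|W|\le C$. Put $\Delta_j^*=\Delta_j1\{\|\Delta_j\|^2\le h^{-1/2}\}$. Then $P(\Delta_j^*\ne\Delta_j)\le C\epsilon_n^2$, and*
$$E\langle W,\Delta_j^*\rangle^2\le\frac Cn\Big(E\int W^4\Big)^{1/2}+C\epsilon_n^4,\qquad E\langle W\Delta_1^*,\Delta_2^*\rangle^2\le C\epsilon_n^4.$$

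**Proof.** Here $1/(n^2h)=\epsilon_n^4$. The probability bound follows from Lemma 7 and Markov's inequality. Since $\eta>2$, we have $\alpha_m\le Cn^{-2}$.

The operator $\Sigma_j^*=E\Delta_j^*\otimes\Delta_j^*$ satisfies $0\preceq\Sigma_j^*\preceq\Sigma_j$. Hence $\|\Sigma_j^*\|_{HS}\le\|\Sigma_j\|_{HS}\le C\epsilon_n^2$. Both $\Delta_j^*\otimes\Delta_j^*$ and $\Sigma_j^*$ have Hilbert-Schmidt norm at most $h^{-1/2}$.

Apply (13) for bounded variables in $L^2(\mathcal U_0^2)$ to $W\otimes W$ and $\Delta_j^*\otimes\Delta_j^*$. This gives
$$E\langle W,\Delta_j^*\rangle^2\le E\langle W,\Sigma_jW\rangle+C\alpha_mh^{-1/2},$$
and Lemma 7 proves the first moment bound.

For the second, apply (13) across the last gap and then across the preceding gap:
$$\begin{aligned}
E\langle W\Delta_1^*,\Delta_2^*\rangle^2
&\le E\iint(W\otimes W)\,\Sigma_2^*\,(\Delta_1^*\otimes\Delta_1^*)+C\alpha_m/h\\
&\le\iint E(W\otimes W)\,\Sigma_2^*\,\Sigma_1^*+C\alpha_m/h.
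\end{aligned}$$
The products under the integrals are pointwise. The last line is at most $C\|\Sigma_1^*\|_{HS}\|\Sigma_2^*\|_{HS}+C\epsilon_n^4\le C\epsilon_n^4$. ■

The final lemma expands the gradient estimator.

**Lemma 9** *Let $r\ge1/4$, and let $\mathbb P_*$ average over the last two blocks. For each nonrandom $\beta\in B$,*
$$\widehat\Psi(\beta)-\nabla L(\beta)=\mathbb P_*\nabla\ell_{\epsilon_n,\beta}-E\nabla\ell_{\epsilon_n,\beta}(Z)+R(\beta),$$
*where $P(|R(\beta)|>xn^{-\gamma})\le C/x+C\epsilon_n^2$ for all $x>0$.*

**Proof.** Fix a coordinate $k$ and one of the two versions.

We first bound the error of the median. At a fixed $u$, let $\mu$ and $\sigma^2$ be the common mean and variance of one coordinate of the five estimates. If their median differs from $\mu$ by more than $x$, so do at least three of the estimates. Chebyshev's inequality and the definition of $\alpha_m$ bound this probability by $10\{(\sigma/x)^6+2\alpha_m\}$. Integration gives
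$$E\min(|\mathrm{median}-\mu|,2M)^4\le C(\sigma^4+\alpha_m).$$

At level $\epsilon_0$ we have $1/(mh)=\epsilon_0^2$ and $\alpha_m\le C\epsilon_0^4$. By Lemma 7, $\int\sigma^4$ is $O(\epsilon_0^4)$ for the first two coordinates and $O(\epsilon_0^{4b})$ for the last two. By Lemma 5, the corresponding biases are $O(\epsilon_0)$ and $O(\epsilon_0^b)$. The coordinates of $\mathbf G$ lie in $[-M,M]$, so the error of the clipped median is at most $\min(|\mathrm{median}-\mu|,2M)$ plus the absolute bias.

Put $\mathbf H=K_{\epsilon_n}\mathbf G$ and $\mathbf H-\widetilde{\mathbf G}=(e,\dot e)$. Both $e$ and $\dot e$ are bounded. Since $\epsilon_n\le\epsilon_0$,
$$E\int_{\mathcal U_0}|e|^4\le C\epsilon_0^4,\qquad E\int_{\mathcal U_0}|\dot e|^4\le C\epsilon_0^{4b}.\tag{15}$$

Write $\boldsymbol\Delta_j=\widehat{\mathbf G}_j-\mathbf H$ and $\bar{\boldsymbol\Delta}=(\boldsymbol\Delta_1+\boldsymbol\Delta_2)/2$. The expression in braces in (4) equals
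$$\Gamma(\mathbf H)+D\Gamma(\mathbf H)^T\bar{\boldsymbol\Delta}+R_0+R_1^T\bar{\boldsymbol\Delta}+\tfrac12\boldsymbol\Delta_1^TD^2\Gamma(\widetilde{\mathbf G})\boldsymbol\Delta_2.\tag{16}$$
Here $R_0$ is the error of the quadratic Taylor approximation to $\Gamma(\mathbf H)$ about $\widetilde{\mathbf G}$, and $R_1$ is the error of the linear approximation to $D\Gamma(\mathbf H)$. Because $\Gamma$ is linear in its last two coordinates,
$$|R_0|\le C|e|^2(|e|+|\dot e|),\qquad |R_1|\le C|e|(|e|+|\dot e|)\le C|e|.$$
We integrate the five terms of (16) against $\chi$.

After the two versions are subtracted, the first term gives $\partial_kL_{\epsilon_n}=\partial_kL+O(n^{-\gamma})$, by Lemma 6 and $\epsilon_n^{1+b}=n^{-\gamma}$. The second gives exactly the centred average in the statement, by the product rule applied to the definition of $\ell_{\epsilon_n,\beta}$.

By (15) and Hölder's inequality, the third term has expected absolute value $O(\epsilon_0^{2+b})$. This is $o(n^{-\gamma})$, because
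$$\frac{2+b}{2+\kappa}-\gamma=\frac{4-b\kappa}{(2+\kappa)(4+\kappa)},\qquad b\kappa\le(1-1/s)(4+1/s)<4.$$
This is the only use of $r\ge1/4$.

In the last two terms, truncate the kernel averages as in Lemma 8. This changes nothing outside an event of probability $C\epsilon_n^2$. By that lemma and (15), the fourth term then has expected absolute value at most
$$Ch_x^{-1}(n^{-1/2}\epsilon_0+\epsilon_n^2)\le Ch_x^{-1}\epsilon_n^2=Cn^{-\gamma}.$$
Here $h_x=\epsilon_n^{1/s}$, and we used $1/2+1/(2+\kappa)>4/(4+\kappa)$.

Finally, $D^2\Gamma(\widetilde{\mathbf G})$ is bounded and its lower right $2\times2$ block is zero. Each product in the fifth term therefore contains at most one factor $h_x^{-1}$. Lemma 8 bounds its expected absolute value by $Ch_x^{-1}\epsilon_n^2=Cn^{-\gamma}$. Markov's inequality completes the proof. ■
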